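# Explanation Graphs with Independent Conjuncts Can Be Exponentially Smaller Than DNNF Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized inside-outside computation of PRISM is correct on every explanation graph whose disjuncts are exclusive and whose conjuncts are independent. We construct events over Boolean switches that have such graphs of size $O(n^2)$, valid for all parameter values, but need size $2^{\Omega(n)}$ in decomposable negation normal form (DNNF). Their probabilities, as functions of the parameters, therefore need exponentially many operations in every subtraction-free decomposable computation. When $r$ switches are shared between conjuncts, the largest possible saving over deterministic DNNF is a factor of $2^{\Theta(r)}$.

## 1 Introduction

Belief propagation (BP) for Bayesian networks (BNs) and the inside-outside (IO) algorithm for grammars are both dynamic programs made of sums and products. Sato [2007] showed that BP on a junction tree is an instance of the generalized IO computation in the language PRISM [Sato and Kameya, 2001]. He left open how PRISM relates to case-factor diagrams (CFDs) [McAllester *et al.*, 2004].

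The generalized IO computation runs on an AND-OR graph and needs two conditions: disjuncts must be exclusive, and conjuncts must be independent. For junction trees, Sato obtains independence from a stronger property, namely that the conjuncts mention no common random switch. This property is called *decomposability*. It also underlies CFDs and the circuit classes DNNF and d-DNNF [Darwiche, 2001; Darwiche and Marquis, 2002].

The difference may look immaterial. Two events that are independent for all parameter values depend on disjoint sets of switches, so any shared switch can be removed from one of the two conjuncts. But a subgraph may be used in many places, and different places may need different switches removed.

We prove that the difference is exponential. For infinitely many $n$, we give an event with an explanation graph of size $O(n^2)$ that meets both conditions for all parameter values (Theorem 3.1). Every DNNF for this event has size $2^{\Omega(n)}$ (Theorem 3.2). The lower bound extends to CFDs, and to BP on any BN that has the switches as root nodes and gives the same probability (Corollary 3.1). Thus Sato's simulation has no polynomial converse, even if junction trees are replaced by arbitrary subtraction-free decomposable circuits. The gap is optimal in the number of shared switches, up to the constant in the exponent (Theorem 3.3).

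We use a coloured expander gadget that Arenas *et al.* [2026] introduced to show that d-DNNF is not polynomially closed under negation. Explanation graphs have no negation and cannot simulate it efficiently (Proposition 3.2), so a different mechanism is needed. Our graph makes a switch irrelevant by adding exclusive disjuncts, and then reads that switch again.

Section 2 fixes definitions and collects the tools. Section 3 gives the construction and the proofs. No knowledge of logic programming is needed.

## 2 Background

### 2.1 Explanation graphs

A *switch* $z$ is a Boolean random variable with its own parameter $\theta_z=P(z=1)\in[0,1]$. Switches are mutually independent, and each has a single trial. The literals $z$ and $\bar z$ stand for its two `msw` atoms.

We identify events with 0/1-valued functions. Conjunction is written as a product, and $[\,\cdot\,]$ is the indicator of a statement. A sum of events that never exceeds 1 is an exclusive disjunction.

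An *explanation graph* is a rooted acyclic graph whose leaves are literals or constants and whose other nodes are binary conjunctions or disjunctions. Its *size* is its number of nodes. It can be written as a PRISM program with one tabled atom per internal node. For a node $g$, let $\mathrm{var}(g)$ be the set of switches mentioned at or below $g$. Let $\mathrm{dep}(g)\subseteq\mathrm{var}(g)$ be the set on which the event $g$ depends.

We call the graph *valid* if it meets the two conditions of [Sato, 2007, Section 2.5] for every parameter vector $\theta$:

* the two children of each disjunction are exclusive events;
* the two children of each conjunction are independent events.

**Lemma 2.1** *Events $g$ and $h$ are independent for every $\theta$ if and only if $\mathrm{dep}(g)\cap\mathrm{dep}(h)=\emptyset$.* □

(Proof) Sufficiency is clear. For necessity, $P(g)$ is a multilinear polynomial that involves $\theta_z$ exactly when $z\in\mathrm{dep}(g)$. If $z$ lies in both sets, then $P(g)P(h)$ has degree 2 in $\theta_z$, while $P(gh)$ has degree at most 1. Q.E.D.

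In a valid graph, replacing disjunctions by sums and conjunctions by products computes the *inside probability* $P(g)$ of every node. The *outside probability* of a node is the derivative of the root value with respect to the value of that node. Both are obtained for all nodes in linear time [Sato and Kameya, 2001]. If the root is $F$, then $P(F)$ is affine in $\theta_z$, so
$$P(zF)=\theta_z\bigl(P(F)+(1-\theta_z)(\mathrm{outside}(z)-\mathrm{outside}(\bar z))\bigr).$$
Hence a valid graph also gives all posterior marginals of switches in linear time.

As a small example, $((y\wedge z)\vee(\bar y\wedge z))\wedge y$ is valid. One of its two derivations uses $y$ twice, and the other is contradictory. The computed value $\theta_y^2\theta_z+\theta_y(1-\theta_y)\theta_z=\theta_y\theta_z$ is nevertheless correct.

### 2.2 Decomposable circuits and rectangles

A conjunction $g\wedge h$ is *decomposable* if $\mathrm{var}(g)\cap\mathrm{var}(h)=\emptyset$. A switch is *shared* if it lies in this intersection for some conjunction. A *DNNF* is an explanation graph with no shared switch, and a *d-DNNF* is a DNNF whose disjunctions are exclusive. Every d-DNNF is valid. Fixing variables of a DNNF, or quantifying them existentially, does not increase its size [Darwiche, 2001].

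A *rectangle* over a partition $(Z_1,Z_2)$ of a variable set $Z$ is a set $R_1\times R_2$ with $R_i\subseteq\{0,1\}^{Z_i}$. It is *balanced on* $W\subseteq Z$ if each $Z_i$ contains at least $|W|/3$ elements of $W$. The next lemma is the rectangle method of [Bova *et al.*, 2016]. We include a proof because we also need small circuits for both factors.

**Lemma 2.2** *There is a constant $c\ge1$ with the following property. Let $C$ be a DNNF of size $L$ over a set $Z$ of $m$ variables, and let $W\subseteq Z$ with $|W|\ge3$. The set of models of $C$ is a union of at most $cmL$ rectangles balanced on $W$. Both factors of each rectangle have DNNFs of size at most $cmL$.* □

(Proof) Assume that $C$ has a model. Eliminate constants. Then pad with tautologies $z\vee\bar z$ so that the root mentions all of $Z$ and the two children of each disjunction mention the same variables. The size is now $O(mL)$.

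A *proof tree* keeps both children of a conjunction and one child of a disjunction. A proof tree from $g$ has exactly one literal for each variable in $\mathrm{var}(g)$, so it spells an assignment. These assignments are exactly the models of $g$.

Take a proof tree from the root and descend it, always moving to a child with the most variables of $W$. Stop at the first node $g$ with $|\mathrm{var}(g)\cap W|\le2|W|/3$. This count exceeds $|W|/3$, so $g$ is not a leaf.

Put $Z_1=\mathrm{var}(g)$. Let $R_1$ be the set of models of $g$, and let $R_2$ be the set of assignments to $Z\setminus Z_1$ spelled by proof trees through $g$. Exchanging subtrees at $g$ shows that $R_1\times R_2$ consists of models. These rectangles, at most one per node, cover all models.

The subgraph at $g$ is a DNNF for $R_1$. For $R_2$, replace $g$ by true and all remaining literals over $Z_1$ by false. This falsifies exactly the proof trees that avoid $g$. Q.E.D.

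### 2.3 Coloured expanders

There is a constant $\gamma>0$ such that, for infinitely many $n$, some simple 3-regular graph $H=(V,E)$ on $V=\{1,\dots,n\}$ has the following two properties (see [Arenas *et al.*, 2026, Section 5.2]).

* Its edges are properly coloured with the colours 1, 2 and 3.
* Every cut with at least $n/3$ vertices on each side has at least $\gamma n$ edges.

We fix such an $H$. A vector $x\in\{0,1\}^V$ *shows colour $i$* if it equals 1 at both ends of some edge of colour $i$. It is *blank* if it shows no colour, and *monochromatic* if it shows exactly one. The next two lemmas adapt the upper and lower bounds of Arenas *et al.*

**Lemma 2.3** *For any colours $i,j$, every Boolean function of $[x\text{ shows }i]$ and $[x\text{ shows }j]$ has an ordered binary decision diagram, and hence a d-DNNF, of size $O(n)$.* □

(Proof) The edges of two colours form disjoint cycles. Read $x$ cycle by cycle. Remember the first bit of the current cycle, the latest bit, and which of the two colours have appeared. Q.E.D.

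**Lemma 2.4** *There is a constant $\alpha>0$ such that every rectangle $Q\subseteq\{0,1\}^V$ that is balanced on $V$ and has no monochromatic member contains at most a $2^{-\alpha n}$ fraction of the blank vectors.* □

(Proof) At least $\gamma n/3$ edges of one colour cross the partition. Since the degree is bounded, we can greedily choose a set $M$ of $\Omega(n)$ of them at pairwise distance at least 4. For $e\in M$, let $U_e$ consist of the ends of $e$ and their neighbours. These sets have at most six vertices each, are disjoint, and have no edges between them.

Draw a blank $x$ uniformly. Call $e\in M$ *open* if $x$ is zero on $U_e\setminus e$. Given $x$ outside $\bigcup_eU_e$, its restrictions to the sets $U_e$ are independent. Each is uniform on at most 64 patterns, one of which is all zero. So the edges are conditionally independently open, each with probability at least $1/64$.

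Now condition instead on all of $x$ except its values at the ends of the open edges. Each open edge then independently takes a uniform pattern from $\{00,01,10\}$. Suppose that two of the resulting vectors lie in $Q$ and have the patterns 10 and 01 on the same open edge. Combining their parts gives a member of $Q$ with pattern 11 on that edge. Only edges of $M$ can have pattern 11 in this member, so it is monochromatic, a contradiction.

Thus $Q$ misses a pattern on each open edge, and
$$\Pr[x\in Q]\le\mathbb E\bigl[(2/3)^{\#\text{open edges}}\bigr]\le(1-1/192)^{|M|}.$$
Q.E.D.

## 3 Independence versus decomposability

### 3.1 The event

We use $H$ twice: to define the colours shown by a block of switches, and to connect the blocks. Fix a linear order on $E$ and introduce the following $O(n^2)$ switches.

* Each edge $e$ has a *block* $x^e\in\{0,1\}^V$.
* Each edge $e=\{p,q\}$ has two further switches $y_{e,p}$ and $y_{e,q}$. The *sign* of its block is $Y_e=y_{e,p}\oplus y_{e,q}$.
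* Each vertex $p$ has a *selector* $s_p$.

Let $a_i$ be the event that some block shows colour $i$. The *fault* at $e$ is the event
$$
\begin{aligned}
f_e={}&[x^e\text{ is the first block showing colour }1]\,\bar a_2\,Y_e\\
&+[x^e\text{ is the first block showing colour }2]\,\bar a_3\,\bar Y_e .
\end{aligned}
$$
The three events $a_1\bar a_2$, $a_2\bar a_3$ and $a_3\bar a_1$ are pairwise exclusive. Hence all summands of all faults are pairwise exclusive, and each excludes $a_3\bar a_1$. Define
$$K=\bigwedge_{p\in V}\Bigl(\bar s_p\vee\bigwedge_{e\ni p}y_{e,p}\Bigr),$$
$$F=K\Bigl(1-a_3\bar a_1-\sum_{e=\{p,q\}\in E}\bar s_p\bar s_qf_e\Bigr).\tag{1}$$

Setting $s_p=1$ excuses the faults at the three edges incident with $p$, but requires the three switches $y_{e,p}$ to be 1. So the selectors decide whether $y_{e,p}$ is needed to test a block or to test $K$.

### 3.2 A small explanation graph

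The main step is a d-DNNF for the event in which no fault is excused:
$$B=1-a_3\bar a_1-\sum_{e\in E}f_e .$$
Lemma 2.3 lets us inspect only two colours in each block. We will let the sign of the block choose which two.

Let $u_i$ be the event that some block of sign 0 shows colour $i$, and let $v_i$ be the same event for sign 1. Thus $a_i=u_i\vee v_i$. Let $\varphi_1$ say that colour 1 is shown and the first block showing it has sign 0. Let $\varphi_2$ say that colour 2 is shown and the first block showing it has sign 1.

**Lemma 3.1**
$$B=\bar v_1\bar a_3\bar u_2+\bar v_1a_3u_1+v_1\bar u_2v_2+v_1u_2a_3+v_1\bar a_2\varphi_1+u_2\bar a_3\varphi_2.\tag{2}$$
□

(Proof) We have $\sum_ef_e=\bar a_2(a_1-\varphi_1)+\bar a_3(a_2-\varphi_2)$ and
$$1-a_1\bar a_2-a_2\bar a_3-a_3\bar a_1=[a_1=a_2=a_3].$$
Therefore $B=[a_1=a_2=a_3]+\bar a_2\varphi_1+\bar a_3\varphi_2$.

Substitute $\varphi_1=u_1\bar v_1+v_1\varphi_1$ and $\varphi_2=v_2\bar u_2+u_2\varphi_2$. This produces the last two terms of Eq. 2 and leaves
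$$A=[a_1=a_2=a_3]+\bar a_2u_1\bar v_1+\bar a_3v_2\bar u_2 .$$
We evaluate $A$ in four exclusive and exhaustive cases.

* If $v_1=0$ and $a_3=0$, then $A=\bar u_1\bar a_2+u_1\bar a_2+v_2\bar u_2=\bar u_2$.
* If $v_1=0$ and $a_3=1$, then $A=u_1a_2+u_1\bar a_2=u_1$.
* If $v_1=1$ and $u_2=0$, then $A=v_2a_3+v_2\bar a_3=v_2$.
* If $v_1=1$ and $u_2=1$, then $A=a_3$.

These give the first four terms. Q.E.D.

**Lemma 3.2** *There is a d-DNNF of size $O(n^2)$, with several outputs, that computes $B$ and every $f_e$.* □

(Proof) The six terms of Eq. 2 are exclusive because their sum is an event. The table lists colours that suffice for each term.

| Term | Blocks of sign 0 | Blocks of sign 1 |
|---|---|---|
| $\bar v_1\bar a_3\bar u_2$ | 2, 3 | 1, 3 |
| $\bar v_1a_3u_1$ | 1, 3 | 1, 3 |
| $v_1\bar u_2v_2$ | 1, 2 | 1, 2 |
| $v_1u_2a_3$ | 2, 3 | 1, 3 |
| $v_1\bar a_2\varphi_1$ | 1, 2 | 1, 2 |
| $u_2\bar a_3\varphi_2$ | 2, 3 | 2, 3 |

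Fix a term and scan the blocks in order. The *state* records the values of its three factors on the blocks scanned so far. For a factor $\varphi_i$, it also records whether colour $i$ has appeared. There are at most 16 states. The next state is determined by the present state, the next sign, and the two colour bits listed for that sign.

Make one node for each position and state. It is the disjunction, over the triples (previous state, sign, colour bits) leading to that state, of the conjunction of the three corresponding tests. Different triples are exclusive, and the three tests mention disjoint switches. By Lemma 2.3, each of the $3n/2$ blocks costs $O(n)$ nodes.

The first summand of $f_e$ is a decomposable conjunction of four conditions:

* earlier blocks show neither colour 1 nor colour 2;
* $x^e$ shows colour 1 but not colour 2;
* $Y_e=1$;
* later blocks do not show colour 2.

The second summand has the same form with colours 2 and 3 and $Y_e=0$. Reusing the conjunctions over prefixes and suffixes of $E$ gives all faults in size $O(n^2)$. Q.E.D.

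**Theorem 3.1** *$F$ has a valid explanation graph of size $O(n^2)$ in which only the $3n$ switches $y_{e,p}$ are shared.* □

(Proof) For $0\le t\le n$, let $K_t$ be the conjunction of the conditions in $K$ for the vertices $p\le t$. Put
$$d_{e,t}=\prod_{p\in e,\;p\le t}\bar s_p,\qquad F_t=K_t\Bigl(1-a_3\bar a_1-\sum_ed_{e,t}f_e\Bigr).$$
Then $F_0=B$ and $F_n=F$. Start from the graph of Lemma 3.2. For $t=1,\dots,n$, add nodes according to
$$G_t=F_{t-1}+\sum_{e\ni t}(K_{t-1}d_{e,t-1})\,f_e,\tag{3}$$
$$F_t=\bar s_t\,F_{t-1}+\Bigl(s_t\prod_{e\ni t}y_{e,t}\Bigr)G_t.\tag{4}$$
Eq. 3 defines $G_t$. Substituting the definition of $F_{t-1}$ gives
$$G_t=K_{t-1}\Bigl(1-a_3\bar a_1-\sum_{e\not\ni t}d_{e,t-1}f_e\Bigr).\tag{5}$$
Eq. 4 then follows by considering $s_t=0$ and $s_t=1$.

*Exclusiveness.* By Eq. 5, $G_t\le1$, so the four events added in Eq. 3 are exclusive. The two events added in Eq. 4 disagree on $s_t$.

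*Independence.* Let $e=\{p,t\}$. If $p<t$, then $d_{e,t-1}=\bar s_p$ implies the condition in $K_{t-1}$ for $p$, and we omit that condition. If $p>t$, it is absent already. The remaining vertex conditions have constant size and disjoint switches. So $K_{t-1}d_{e,t-1}$ has a d-DNNF of size $O(n)$ that mentions no block and neither $y_{e,p}$ nor $y_{e,t}$. Its conjunction with $f_e$ is therefore decomposable.

Neither $F_{t-1}$ nor $G_t$ mentions $s_t$. So the only remaining issue is the last conjunction in Eq. 4, where both sides mention the three switches $y_{e,t}$. Eq. 5 shows that $G_t$ does not depend on them, and Lemma 2.1 gives independence.

Each of the $n$ steps adds $O(n)$ nodes. Q.E.D.

### 3.3 A lower bound for decomposable circuits

The idea is that a small DNNF cannot certify that a typical block is blank. It must therefore take account of the sign of that block unless the fault there is excused. This forces it to carry information about selectors across the edges of $H$.

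We use the following immediate consequence of Eq. 1.

**Lemma 3.3** *Let $e=\{p,q\}$. Suppose that $s_p=s_q=0$, that $x^e$ is monochromatic, and that all other blocks are blank. Then $F=0$ if the colour is 1 and $Y_e=1$, if the colour is 2 and $Y_e=0$, or if the colour is 3.* □

Write an assignment as $(x,w)$, where $x$ lists the blocks and $w$ lists the other switches. Define a distribution $\mu$ by choosing the blocks independently and uniformly among blank vectors, and choosing $w$ independently and uniformly among models of $K$.

Then $F=1$ on the support of $\mu$. Each vertex $p$ independently takes one of nine patterns on $s_p$ and its three switches $y_{e,p}$. In particular, $(s_p,y_{e,p})$ takes each of the values $00$, $01$ and $11$ with probability at least $1/9$.

**Lemma 3.4** *Let $R=R_1\times R_2$ be a rectangle of models of $F$ that is balanced on the selectors. If $R_1$ and $R_2$ have DNNFs of size at most $\ell$, then*
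$$\mu(R)\le(80/81)^{\gamma n/3}+cn^2\ell\,2^{-\alpha n}.$$
□

(Proof) Let $(Z_1,Z_2)$ be the partition. The positions of the selectors define a cut of $H$ with at least $\gamma n$ edges. The cut edges of the most frequent colour form a matching $M$ with $\gamma n/3\le|M|\le n$.

Take $e=\{p,q\}\in M$, named so that $s_p\in Z_1$ and $s_q\in Z_2$. Call $x$ *rich at $e$* if all nine combinations
$$\bigl((s_p,y_{e,p}),(s_q,y_{e,q})\bigr)\in\{00,01,11\}^2$$
occur among the $w$ with $(x,w)\in R$.

Suppose that $x$ is rich at no edge of $M$. Each edge then has a missing combination, whose probability is at least $1/81$. Since $M$ is a matching, the combinations on different edges are independent. Hence
$$\Pr_w[(x,w)\in R]\le(80/81)^{|M|}.$$
It remains to show, for each $e\in M$, that
$$\Pr_x[x\text{ is rich at }e]\le cn\ell\,2^{-\alpha n}.\tag{6}$$

We may assume that some $x$ is rich at $e$. Then $y_{e,p}\in Z_1$. Otherwise we could combine the $Z_1$-part of a member of $R$ having $s_p=1$ with the $Z_2$-part of a member having $y_{e,p}=0$, and the result would violate $K$. Likewise $y_{e,q}\in Z_2$.

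Fix all blocks other than $x^e$ to arbitrary blank vectors. Let $(V_1,V_2)$ be the partition that $(Z_1,Z_2)$ induces on the coordinates of $x^e$. For $b\in\{0,1\}$, let $Q_1^b$ be the set of assignments to $V_1$ that extend to a member of $R_1$ with the fixed values on the other blocks, $s_p=0$ and $y_{e,p}=b$. Define $Q_2^b$ in the same way from $V_2$, $R_2$ and $q$. Each of these four sets has a DNNF of size at most $\ell$, obtained by fixing and quantifying variables.

By symmetry assume $|V_1|\ge|V_2|$, and put
$$Q=Q_1^0\times(Q_2^0\cap Q_2^1).$$
If $x$ is rich at $e$, then $x^e\in Q$. Moreover, every member of $Q$ extends to two members of $R$ with the fixed other blocks and $s_p=s_q=0$, one with $Y_e=0$ and one with $Y_e=1$. By Lemma 3.3, $Q$ has no monochromatic member.

If $|V_1|\le2n/3$, then $Q$ is balanced on $V$ and Lemma 2.4 applies directly.

Otherwise, use Lemma 2.2 to write $Q_1^0$ as a union of at most $cn\ell$ rectangles balanced on $V_1$. In each of them, the larger side $V'$ satisfies
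$$n/3<|V_1|/2\le|V'|\le2|V_1|/3\le2n/3.$$
The product of such a rectangle with $Q_2^0\cap Q_2^1$ is a rectangle over $(V',V\setminus V')$. It is balanced on $V$ and contained in $Q$, so Lemma 2.4 applies to it.

In both cases $Q$ contains at most a $cn\ell\,2^{-\alpha n}$ fraction of the blank vectors. Averaging over the other blocks proves Eq. 6. Q.E.D.

**Theorem 3.2** *Every DNNF for $F$ has size $2^{\Omega(n)}$.* □

(Proof) Take a DNNF of size $L$. Let $m=O(n^2)$ be the number of switches, and put $\ell=cmL$. Apply Lemma 2.2 with $W$ the set of selectors. The resulting rectangles cover the support of $\mu$, so Lemma 3.4 gives
$$1\le\ell\,(80/81)^{\gamma n/3}+cn^2\ell^2\,2^{-\alpha n}.$$
One of the two terms is at least $1/2$. Either way $\ell=2^{\Omega(n)}$, and so $L=2^{\Omega(n)}$. Q.E.D.

**Corollary 3.1** *Each of the following quantities is $2^{\Omega(n)}$.*

1. *The size of a sum-product circuit that computes $P(F)$ for all $\theta$, exactly or within a finite multiplicative factor. Here the leaves are $\theta_z$, $1-\theta_z$ or nonnegative constants, and the two factors of each product mention disjoint switches.*
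2. *The number of operations in the collecting phase of BP, on any junction tree of a discrete BN whose evidence has probability $P(F)$ for all $\theta$. Here the switches are root nodes with priors $\theta_z$, and the rest of the BN is arbitrary but does not vary with $\theta$.*
3. *The size of a CFD whose feasible assignments are the models of $F$.* □

(Proof) For 1, replace positive constants by true and zero by false. Replace $\theta_z$ and $1-\theta_z$ by literals, sums by disjunctions, and products by conjunctions. The result is a DNNF. On a 0/1 parameter vector it is true exactly when the circuit value is positive, so it computes $F$.

For 2, each prior belongs to exactly one potential. The collecting phase is therefore a circuit of the kind in 1.

For 3, CFDs are built from case splits and decomposable products, with unmentioned variables set to 0. Making these zeros explicit gives a d-DNNF that is larger by a factor of $O(m)$. Q.E.D.

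### 3.4 Limits of the saving

**Theorem 3.3** *A valid explanation graph of size $N$ with $r$ shared switches has an equivalent d-DNNF of size at most $2^rN$. For infinitely many $r$, there is a valid graph with at most $r$ shared switches for which every equivalent DNNF is larger by a factor of $2^{\Omega(r)}$.* □

(Proof) The second statement follows from Theorems 3.1 and 3.2 with $r=3n$.

For the first, let $S$ be the set of shared switches. For each node $g$ and each $T\subseteq S$, we build a node $g^T$. It computes $g$ with the switches of $T$ set to 0, and it mentions only switches in $\mathrm{var}(g)\setminus T$. Leaves are immediate. For the other nodes, put
$$(g\vee h)^T=g^T\vee h^T,\qquad(g\wedge h)^T=g^{T\cup(S\setminus\mathrm{dep}(g))}\wedge h^{T\cup(S\setminus\mathrm{dep}(h))}.$$
The additional substitutions do not change the functions, and substitution preserves exclusiveness. A switch mentioned by both new conjuncts would lie in $S\cap\mathrm{dep}(g)\cap\mathrm{dep}(h)$, which is empty by Lemma 2.1. Take $T=\emptyset$ at the root. Q.E.D.

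The saving disappears if every disjunction is a case split, as in a CFD.

**Proposition 3.1** *Suppose that every disjunction of a valid graph of size $N$ has the form $(z\wedge g_1)\vee(\bar z\wedge g_0)$. Then there is an equivalent d-DNNF of size at most $N$.* □

(Proof) Working upwards, we replace each node by an equivalent one with $\mathrm{var}=\mathrm{dep}$. An unsatisfiable conjunction becomes false. A satisfiable conjunction depends on all switches on which its children depend, because these two sets are disjoint.

At a disjunction, neither $g_0$ nor $g_1$ depends on $z$, by Lemma 2.1. If they are equivalent, use the replacement of $g_0$. Otherwise the disjunction depends on all of $\{z\}\cup\mathrm{dep}(g_0)\cup\mathrm{dep}(g_1)$, and we keep it. Lemma 2.1 now gives decomposability. Q.E.D.

The saving also disappears if each switch is paired with a complementary copy. For a satisfiable event $f(z_1,\dots,z_m)$, introduce new switches $z_i'$ and put $f^*=f\cdot\prod_i[z_i'=\bar z_i]$. The proof below uses the lower envelope argument of [Jerrum and Snir, 1982]; see also [Jukna, 2022].

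**Proposition 3.2** *A valid graph of size $N$ for $f^*$ yields a d-DNNF of size at most $N$ for $f$. Consequently, for infinitely many $n$, some event has a d-DNNF of size $O(n)$ while its negation needs valid graphs of size $2^{\Omega(n)}$.* □

(Proof) Remove the unsatisfiable nodes. Let $\lambda_g$ be the homogeneous part of lowest degree of the polynomial $P(g)$. It is $\theta_z$ at a positive literal, and 1 at a negative literal or a true leaf. At a conjunction it is the product of the children's parts. At a disjunction it is the sum of those children's parts that have least degree, since all coefficients are nonnegative by induction.

Delete the edges from disjunctions to children whose parts have higher degree, and replace negative literals by 1. The remaining circuit computes
$$\lambda_{\rm root}=\sum_{z:\,f(z)=1}\ \prod_{i:\,z_i=1}\theta_{z_i}\prod_{i:\,z_i=0}\theta_{z_i'} .$$
For each reachable node $g$, some monomial multiple of $\lambda_g$ is coefficientwise at most $\lambda_{\rm root}$. So all monomials of $\lambda_g$ have coefficient 1, and they all spell assignments to one common set of indices. It follows that the children of a product use disjoint indices and the children of a sum have no common monomial. Reading $\theta_{z_i}$ as $z_i$ and $\theta_{z_i'}$ as $\bar z_i$ gives a d-DNNF for $f$.

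Now let $f(z)$ say that $z\in\{0,1\}^V$ shows no colour or all three. By Lemmas 2.2 and 2.4, its DNNF size is $2^{\Omega(n)}$, so $f^*$ needs valid graphs of that size.

The negation of $f^*$ is an exclusive disjunction of four events. In the first, $z_i'=z_i$ for some $i$. In the other three, all pairs differ and $z$ shows colour $j$ but not colour $j+1$, counted cyclically. Each has an ordered decision diagram of size $O(n)$, by reading $z_i'$ next to $z_i$ in the proof of Lemma 2.3. Q.E.D.

## 4 Conclusion

Under its two stated conditions, the generalized IO computation can be exponentially smaller than every subtraction-free decomposable computation of the same probability function (Theorems 3.1 and 3.2, Corollary 3.1). It needs no tied parameters or repeated trials to achieve this. In terms of the number $r$ of shared switches, the worst-case gap to d-DNNF is $2^{\Theta(r)}$ (Theorem 3.3). This also bears on Sato's question about CFDs: weakening decomposability to independence gains nothing when all disjunctions are case splits, but gains exponentially for PRISM's general exclusive disjunctions.

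The closest earlier result is that of Arenas *et al.* [2026], who showed that d-DNNFs with negation gates can be exponentially smaller than DNNFs. The three cyclic colour tests and their use on an expander are theirs. Their circuits keep decomposability and use subtraction, whereas ours use only sums and products of probabilities. The new ingredients here are the sign-dependent identity of Lemma 3.1, the construction in Eqs. 3–5, and the two-level rectangle argument of Lemma 3.4. Earlier, Beame *et al.* [2013] separated circuits restricted to case splits from d-DNNF, within the decomposable setting.

Without exclusiveness, the condition of Lemma 2.1 defines the *semantically multilinear* DeMorgan circuits studied in [Jukna, 2022]. Our theorems separate these circuits exponentially from their syntactic counterpart, DNNF. We know of no earlier superpolynomial separation between the two. For arithmetic formulas, the semantic and syntactic notions coincide [Raz, 2009], by the substitution idea that we used in Theorem 3.3.

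The result has three limitations. It says nothing about decomposable circuits with subtraction, since expanding Eq. 1 gives a small one. It concerns a constructed event, and gives no speed-up for a general BN with freely varying tables. Finally, in terms of the graph size $N$ alone, the gap lies between $2^{\Omega(\sqrt N)}$ and $2^{O(N)}$, and we have not determined its exact order.
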